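\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\SUBS}{\mathrm{SUBS}}
\newcommand{\cl}[1]{\mathsf{#1}}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\dual}{\mathrm{dual}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\Dia}{\Diamond}

\title{Generalized Complexity of $\ALC$ Subsumption\\ over Bounded Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify subsumption with respect to general terminologies in the fragments of $\ALC$ given by a finite set of Boolean operators, a set of quantifiers, a bound on the number of roles, and a bound on the number of atomic concepts. Each fragment is in $\PT$ or is complete for $\coNP$, $\PSPACE$, or $\EXP$. With both quantifiers the problem is $\EXP$-complete already for one role, one atomic concept, and no Boolean operators or constants. With a single quantifier the signature matters, and for one role we find $\PSPACE$-complete fragments, which do not occur over unbounded signatures. The unbounded case of the classification settles all fragments left open by Meier (2012).
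\end{abstract}

\section{Introduction}
Subsumption is a basic inference problem of description logics. Given a terminology $\cT$ and concepts $C,D$, it asks whether $C$ is contained in $D$ in all models of $\cT$. The problem is $\EXP$-complete for $\ALC$ \cite{DLHB}. It remains so with only conjunction and both quantifiers \cite{gmwk02}, and with only conjunction and the universal quantifier \cite{bbl05,hof05}, whereas conjunction with the existential quantifier is tractable \cite{bbl05}.

Meier \cite{mei12} studied the problem for all sets of Boolean operators and quantifiers by means of Post's lattice \cite{pos41}, following the corresponding work on satisfiability \cite{hss10,ms11}; see \cite{bcgm26} for a survey of this approach. His bounds do not match for ternary exclusive-or, for the clones $\cl D_1,\cl D_2$ in the presence of a quantifier, and for the fragment with both quantifiers and no Boolean operators. For the last fragment he expected interpretations of polynomial size to suffice. Moreover, his classification assumes an unlimited supply of symbols. For instance, the lower bound for both quantifiers and one constant rests on a reduction of Meier and Schneider that introduces fresh roles to eliminate conjunctions \cite[Lemma~12]{ms11}.

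When all Boolean operators are present, few symbols often suffice for hardness. The modal logic $\mathsf K$ is $\PSPACE$-hard with one variable \cite{hal95} and even with none \cite{chry03}. The variable-free fragments of dynamic logic \cite{rysh18} and of $\mathsf K$ with the universal modality \cite{ryb25} are $\EXP$-hard. Such proofs replace variables by formulae that recognize auxiliary parts of a model, and we use this idea too. The obstacle in our setting is that axioms must also hold at the auxiliary elements, and a weak fragment has no implication with which to exempt them.

\paragraph{Main results.}
We extend the classification by two parameters, the number $k$ of roles and the number $m$ of atomic concepts, and we cover all their values.

With both quantifiers, every fragment that has concepts at all is $\EXP$-complete. Hardness holds when every concept is a string of quantifiers over one role, applied to one fixed atomic concept or to one fixed constant. Even these instances can require exponentially large countermodels.

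With only the universal quantifier and $m\ge1$, the disjunctive fragments are in $\PT$. The remaining conjunctive fragments are $\PSPACE$-complete for one role and $\EXP$-complete for two or more. All other fragments are $\EXP$-complete already for $k=m=1$. For $m=0$ the borders are different, and a second family of $\PSPACE$-complete fragments appears. Table~\ref{tab:results} displays these results; the existential case is dual.

Without quantifiers and with unboundedly many atomic concepts, ternary exclusive-or is $\coNP$-complete. Altogether, every fragment of \cite{mei12} now has matching bounds. For some tractable fragments with finitely many atomic concepts we prove only an upper bound.

\section{Preliminaries}
All reductions and hardness results refer to logarithmic space many-one reductions.

\paragraph{Post's Lattice.}
Throughout, $B$ is a finite set of Boolean functions, and $[B]$ is the clone it generates by composition together with the projections. The dual of $f$ is $\lnot f(\lnot x_1,\dots,\lnot x_n)$, and $\exists,\forall$ are dual to each other. A function is \emph{idempotent} if $f(x,\dots,x)=x$. Table~\ref{tab:clones} lists the clones we need. We use the following facts \cite{pos41,bcrv03}.
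\begin{itemize}
\item[(P1)] A clone contained in none of $\cl E,\cl V,\cl N$ contains one of $\cl L_2,\cl D_2,\cl S_{00},\cl S_{10}$. A subclone of $\cl E$, $\cl V$, or $\cl N$ that is not contained in $\cl I$ contains $\cl E_2$, $\cl V_2$, or $\cl N_2$, respectively.
\item[(P2)] Together with both constants, $\cl L_2$ generates $\cl L$, and each of $\cl D_2,\cl S_{00},\cl S_{10}$ generates $\cl M$. A non-monotone function and both constants generate negation.
\end{itemize}

\begin{table}[ht]
\[
\begin{array}{cl|cl|cl}
\cl I_2&\emptyset&\cl I&\{\top,\bot\}&\cl D_2&\{\maj(x,y,z)\}\\
\cl N_2&\{\lnot\}&\cl N&\{\lnot,\top,\bot\}&\cl D_1&\{\maj(x,y,\lnot z)\}\\
\cl E_2&\{\land\}&\cl E&\{\land,\top,\bot\}&\cl S_{00}&\{x\lor(y\land z)\}\\
\cl V_2&\{\lor\}&\cl V&\{\lor,\top,\bot\}&\cl S_{10}&\{x\land(y\lor z)\}\\
\cl L_2&\{x\oplus y\oplus z\}&\cl L&\{\oplus,\top\}&\cl M&\{\land,\lor,\top,\bot\}
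\end{array}
\]
\caption{Clones and their bases. In addition, $\cl R_0$ consists of the functions with $f(\bot,\dots,\bot)=\bot$, and $\cl R_1$ is its dual.}\label{tab:clones}
\end{table}

\paragraph{Description Logic.}
For $\cQ\subseteq\{\exists,\forall\}$, the $B$-$\cQ$-concepts are built from atomic concepts by the operators in $B$ and by those restrictions $\exists R.E$, $\forall R.E$ whose quantifier is in $\cQ$. We admit a constant $\top$ or $\bot$ as a concept if it belongs to $[B]$. This adds nothing when an atomic concept is available. Interpretations $\cI=(\Delta^\cI,\cdot^\cI)$ are standard \cite{DLHB}: operators act pointwise, and $\exists R.E$ (respectively $\forall R.E$) holds at an element if $E$ holds at some (respectively every) $R$-successor. A TBox is a finite set of axioms $E\sub E'$, and its models are the interpretations with $E^\cI\subseteq E'^{\,\cI}$ for all its axioms.

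An \emph{instance} is a triple $X=(\cT,C,D)$. A \emph{countermodel} of $X$ is a model $\cI$ of $\cT$ with an element in $C^\cI\setminus D^\cI$, called a \emph{witness}. For $1\le k\le\omega$ and $0\le m\le\omega$, the problem $\SUBS^{k,m}_\cQ(B)$ is the following.
\begin{quote}
Given an instance made of $B$-$\cQ$-concepts that uses at most $k$ roles and at most $m$ atomic concepts, decide whether it has no countermodel.
\end{quote}
The value $\omega$ means that there is no bound, so \cite{mei12} studies $\SUBS_\cQ(B):=\SUBS^{\omega,\omega}_\cQ(B)$. \emph{For $m=0$ we always assume that $[B]$ contains a constant}, since otherwise there are no concepts.

The roles are $R_1,R_2,\dots$, and we abbreviate $\forall R_1$ by $\Box$ and $\exists R_1$ by $\Dia$. Powers such as $\Box^n$ are written out in an instance. The \emph{Boolean depth} of an instance is the largest number of Boolean operators on a branch of the syntax tree of one of its concepts. An interpretation is \emph{serial} if every element has a successor for each role under consideration. For a single role, a \emph{dead end} is an element without successors, and the \emph{height} of an element is the supremum of the lengths of the paths starting there. Thus $\Box^h\bot$ holds exactly at the elements of height less than $h$.

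We use the following part of the known classification.

\begin{theorem}[\cite{mei12}]\label{thm:known}
Let $B$ be a finite set of Boolean operators.
\begin{enumerate}
\item $\SUBS_\cQ(B)\in\EXP$ for all $\cQ$, and $\SUBS_\emptyset(B)\in\coNP$.
\item If $[B]\subseteq\cl V$, then $\SUBS_\forall(B)\in\PT$.
\item $\SUBS_\emptyset(B)$ is $\NL$-complete if $[B]\subseteq\cl N$. It is $\PT$-complete if $\cl E_2\subseteq[B]\subseteq\cl E$ or $\cl V_2\subseteq[B]\subseteq\cl V$. It is $\coNP$-complete if $[B]$ contains $\cl D_2$, $\cl S_{00}$, or $\cl S_{10}$.
\end{enumerate}
\end{theorem}

We also use that alternating polynomial space equals $\EXP$ \cite{cks81}, that satisfiability of modal formulae in serial models is $\PSPACE$-hard \cite{lad77}, and that concept satisfiability without a TBox is in $\PSPACE$ for every finite set of operators \cite{lad77,hss10}.

\section{Interreducibilities}
The usual proof of base independence gives fresh names to subconcepts, which a bounded signature does not allow. We therefore keep the Boolean depth of all hard instances bounded. The second item below is the duality principle of \cite{mei12}.

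\begin{lemma}\label{lem:base}
Let $\cQ,k,m$ be arbitrary.
\begin{enumerate}
\item If $[B_1]\subseteq[B_2]$, then instances of $\SUBS^{k,m}_\cQ(B_1)$ of bounded Boolean depth can be rewritten in logarithmic space into instances of $\SUBS^{k,m}_\cQ(B_2)$ of bounded Boolean depth with the same countermodels.
\item $\SUBS^{k,m}_\cQ(B)$ and $\SUBS^{k,m}_{\dual(\cQ)}(\dual(B))$ reduce to each other.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Replace each operator by a fixed $B_2$-formula for it. Each symbol is copied a bounded number of times.

2. Dualize all operators, constants, and quantifiers, reverse all axioms, and exchange $C$ and $D$. If the atomic concepts of an interpretation are complemented, then the dual of a concept denotes the complement of its former extension.
\end{proof}

A \emph{substitution} replaces every atomic concept by a concept, and every quantifier over a role $R$ by a string of quantifiers of the same kind along a sequence of roles that depends only on $R$. A countermodel of the resulting instance always yields one of the original instance: interpret each atomic concept as its substitute and each role as the corresponding composition.

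The next lemma removes constants. It is a two-sided form of the Lewis trick in \cite[Lemma~5]{ms11}; for the treatment of $\bot$ compare \cite[Section~5]{hmp26}. Let $X$ be an instance over $B\cup\{\top,\bot\}$ without $\exists$, and let $T,F$ be arbitrary concepts. Write $\widehat E$ for the result of replacing $\top$ by $T$ and $\bot$ by $F$ in $E$. The instance $X[T,F]$ arises by making this replacement throughout $X$ and adding the axioms
\[
F\sub\widehat E,\qquad \widehat E\sub T,\qquad T\sub\forall R.T
\]
for all subconcepts $E$ and all roles $R$ of $X$.

\begin{lemma}\label{lem:const}
If $X[T,F]$ has a countermodel, then so has $X$. Every countermodel of $X$ in which $T$ holds everywhere and $F$ nowhere is a countermodel of $X[T,F]$.
\end{lemma}
\begin{proof}
The second statement is immediate. Let $\cJ$ be a countermodel of $X[T,F]$ and put $W=T^\cJ\setminus F^\cJ$. Every witness lies in $W$, because $\widehat C\sub T$ and $F\sub\widehat D$. Let $\cI$ be the restriction of $\cJ$ to $W$. We show $E^\cI=\widehat E^\cJ\cap W$ by induction on the subconcepts of $X$. Atomic concepts, constants, and Boolean operators are clear. For $\forall R.E$, note that all $R$-successors of an element of $W$ satisfy $T$. Those outside $W$ therefore satisfy $F$ and hence $\widehat E$, so deleting them changes nothing. Thus $\cI$ is a countermodel of $X$.
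\end{proof}

The following two lemmata provide the instances from which we reduce. Both use standard encodings, but we need control over the countermodels. A set of instances is \emph{serially hard} for a class if every language in the class reduces to subsumption by a map whose values lie in the set, have bounded Boolean depth, and have a serial countermodel whenever they have a countermodel. An instance is \emph{normal} if $C,D$ are atomic and all axioms have one of the forms
\[
P\sub\Box P',\qquad P\sub\Dia P',\qquad \Dia P\sub P',\qquad P\sqcap P'\sub P''
\]
with atomic, not necessarily distinct, $P,P',P''$.

\begin{lemma}\label{lem:machine}
With unboundedly many atomic concepts, the following hold.
\begin{enumerate}
\item The $\{\land\}$-$\{\forall\}$-instances with two roles, in which the left side of every axiom has an atomic conjunct, are serially hard for $\EXP$.
\item The $\{\land\}$-$\{\forall\}$-instances with one role are serially hard for $\PSPACE$.
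\item The $\{\land,\lor\}$-$\{\forall\}$-instances with one role are serially hard for $\EXP$.
\item The normal instances are serially hard for $\EXP$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Fix an alternating machine that uses polynomial space $s$ on the given input. Write a configuration as a word $c_0\dots c_{s+1}$ with $c_0=c_{s+1}=\#$, where the symbol under the head also carries the state. We may assume that every configuration has a first and a second successor, and that halting configurations repeat. For $1\le i\le s$, the $i$th symbol of the $j$th successor is $\tau_j(c_{i-1},c_i,c_{i+1})$ for a fixed function $\tau_j$. Take atomic concepts $C,D,P_{i,a}$ and, for $j=1,2$, the axioms
\begin{align*}
C&\sub P_{i,a}&&\text{if initially $c_i=a$},\\
P_{i,\#}&\sub\forall R_j.P_{i,\#}&&\text{for $i\in\{0,s+1\}$},\\
P_{i-1,a}\sqcap P_{i,b}\sqcap P_{i+1,e}&\sub\forall R_j.P_{i,\tau_j(a,b,e)}&&\text{for $1\le i\le s$},\\
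P_{i,a}&\sub D&&\text{if $a$ carries an accepting state},\\
P_{i,a}\sqcap\forall R_j.D&\sub D&&\text{if $a$ carries an existential state},\\
P_{i,a}\sqcap\forall R_1.D\sqcap\forall R_2.D&\sub D&&\text{if $a$ carries a universal state}.
\end{align*}
Say that an element of a model encodes $c$ if it satisfies all $P_{i,c_i}$. Its $R_j$-successors then encode the $j$th successor of $c$. By induction on the definition of acceptance, every element that encodes a configuration from which the machine accepts satisfies $D$. So there is no countermodel if the input is accepted. Otherwise the reachable configurations form a countermodel: $R_j$ leads to the $j$th successor, $P_{i,a}$ means $c_i=a$, $C$ contains only the initial configuration, and $D$ contains those from which the machine accepts. Both roles are total functions. Hence this countermodel can be unravelled to the tree $\{1,2\}^*$, where $R_j$ leads from $w$ to $wj$.

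2. Use a deterministic machine, regard its non-halting states as existential, and omit $R_2$.

3. In the instance from item 1, replace each $\forall R_j.E$ by $\Box(G_j\sqcup E)$ with fresh $G_1,G_2$. A countermodel of the new instance gives one of the old instance if we take as $R_j$ the edges whose target is outside $G_j$. Conversely, merge the two roles of the above tree, and let $G_j$ contain the words that do not end in $j$.

4. Start again from item 1. With fresh atomic concepts, add $C\sub U$, $U\sub\Box U$, and $U\sub\Dia S_j$ for $j=1,2$. Replace each right side $\forall R_j.P$ by $\Box P^j$ and add $P^j\sqcap S_j\sub P$. On left sides, replace $\forall R_j.D$ by $\Dia(S_j\sqcap D)$.

Given a countermodel of the result, restrict it to the successor-closed set $U$ and take as $R_j$ the edges into $S_j$. These roles are serial, so $\forall R_j.D$ implies $\Dia(S_j\sqcap D)$, and we obtain a countermodel of the old instance. Conversely, merge the roles of the tree. Let $U$ hold everywhere, $S_j$ at the words ending in $j$, and $P^j$ wherever $P$ holds or $S_j$ fails. This is a serial countermodel. Finally, name the compound subconcepts of left sides by fresh atomic concepts, and write $P\sub P'$ as $P\sqcap P\sub P'$. This makes the instance normal.
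\end{proof}

Let $\varphi$ be a modal formula built from literals by $\land,\lor,\Box,\Dia$. Give every \emph{occurrence} $\psi$ of a subformula its own atomic concept $P_\psi$, and let $\ell(\psi)$ be the number of modal operators above it. Put $X_\varphi=(\cT_\varphi,P_\varphi,\bot)$, where $\cT_\varphi$ consists of the axioms
\begin{gather*}
P_{\psi\land\chi}\sub P_\psi,\qquad P_{\psi\land\chi}\sub P_\chi,\qquad P_{\psi\lor\chi}\sub P_\psi\oplus P_\chi,\\
P_{\Box\psi}\sub\Box P_\psi,\qquad P_{\Dia\psi}\sub\Dia P_\psi,\qquad P_\lambda\sub\lnot P_\mu
\end{gather*}
for all occurrences of these shapes and all occurrences $\lambda,\mu$ of complementary literals.

\begin{lemma}\label{lem:formula}
If $X_\varphi$ has a countermodel, then $\varphi$ is satisfiable. If $\varphi$ holds at the root of a tree model, then this tree carries a countermodel of $X_\varphi$ in which each $P_\psi$ contains only elements of depth $\ell(\psi)$.
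\end{lemma}
\begin{proof}
In a countermodel, make a variable true wherever $P_\lambda$ holds for one of its positive occurrences $\lambda$. By induction, $\psi$ is true throughout $P_\psi$.

For the second statement, put only the root into $P_\varphi$ and proceed down the formula, maintaining that the elements of $P_\psi$ satisfy $\psi$. At a conjunction, pass each element to both conjuncts. At a disjunction, pass it to exactly one disjunct that it satisfies. At $\Box\psi$ or $\Dia\psi$, put into $P_\psi$ those of its children that satisfy $\psi$.
\end{proof}

We now turn to the reductions that shrink the signature. The \emph{$N$-subdivision} of an interpretation $\cI$ has the elements $(x,t)$ with $x\in\Delta^\cI$ and $0\le t<N$, and we call $t$ the \emph{position} of $(x,t)$. Each role $R$ consists of all edges $(x,t)\to(x,t+1)$ with $t<N-1$, and of the edges $(x,N-1)\to(y,0)$ with $(x,y)\in R^\cI$. In the case of one role, to \emph{mark} some elements means to add a single dead end $z$ and an edge to $z$ from each of them.

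The next lemma is the main construction. Its three axioms for a conjunction follow the pattern of \cite[Lemma~12]{ms11}, but marks take over the task of the fresh roles and of the constant used there. Dead ends are also known as a source of hardness for modal satisfiability without disjunction \cite{hem01}.

\begin{lemma}\label{lem:strings}
From a normal instance $X$ one can compute in logarithmic space an instance $X^*$, all of whose concepts have the form $wA$ with $w\in\{\Box,\Dia\}^*$ and one fixed atomic concept $A$, such that the following hold.
\begin{enumerate}
\item Every countermodel of $X^*$ yields a countermodel of $X$ with the same domain.
\item If $X$ has a serial countermodel, then $X^*$ has a countermodel that remains one under every interpretation of $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_1,\dots,P_n$ be the atomic concepts of $X$. Put $N=12n+8$, $d_0=0$, and $d_i=6i+2$ for $1\le i\le2n$. Define concepts $p_i$ and quantifier strings $\delta_i$ by
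\[
p_i=\Box\Dia\Box\Dia^3\,\Box^{d_i-5}\Dia^2\Box A\quad(1\le i\le 2n),\qquad
\delta_i=\Box^{d_i+1}\Dia^{N-d_i-1}\quad(0\le i\le 2n).
\]
In the two query concepts replace $P_i$ by $p_i$, and translate the axioms as follows:
\[
\begin{array}{lcl}
P_i\sub\Box P_j&\mapsto&p_i\sub\Box^Np_j,\\
P_i\sub\Dia P_j&\mapsto&p_i\sub\delta_0p_j,\\
\Dia P_i\sub P_j&\mapsto&\Dia^Np_i\sub p_j,\\
P_i\sqcap P_j\sub P_l&\mapsto&p_i\sub\delta_ip_{n+i},\quad p_j\sub\Box^Np_{n+j},\quad\delta_ip_{n+j}\sub p_l.
\end{array}
\]

1. Let $\cJ$ be a countermodel of $X^*$. Define $\cI$ on the same domain by $P_i^\cI=p_i^\cJ$, and let its role be the $N$th power of the role of $\cJ$ together with a loop at each dead end of $\cJ$. A dead end of $\cJ$ satisfies every $p_i$, so in $\cI$ it satisfies the right side of every axiom of $X$.

At all other elements, $\Box$ and $\Dia$ in $\cI$ mean $\Box^N$ and $\Dia^N$ in $\cJ$, and $\delta_0p_j$ implies $\Dia^Np_j$. This verifies the first three kinds of axioms. The fourth kind holds because $\delta_i$ has length $N$, so that $\delta_iE\sqcap\Box^NE'\sub\delta_iE'$ is valid for all $E,E'$. Witnesses are preserved.

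\medskip
2. Unravel a serial countermodel of $X$ at a witness to obtain a countermodel $\cI$ that is a tree without leaves. For $1\le i\le n$, let $P_{n+i}^\cI$ be the set of children of elements of $P_i^\cI$. Also put $P_0^\cI=\Delta^\cI$. Let $\cJ$ be the $N$-subdivision of $\cI$ in which
\[
(x,t)\text{ is marked}\iff t\text{ is even and }t\notin\{0,2\}\cup\{d_i\mid 1\le i\le 2n,\ x\in P_i^\cI\}.
\]
Interpret $A$ arbitrarily.

A \emph{main path} is an infinite path $u_0u_1\dots$ in $\cJ$. It avoids $z$, and one starts at every element other than $z$. Along it the position increases by one modulo the even number $N$. Unmarked even positions belong to $\{0,2,8,14,\dots,N-6\}$, whose cyclic gaps are $2,6,\dots,6$. Consequently:
\begin{itemize}
\item[($*$)] If $u_j$ has even position, then $u_j$ or $u_{j+4}$ is marked. If this position is moreover nonzero, then $u_j$ or $u_{j+2}$ is marked.
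\end{itemize}
For a quantifier string $w=w_0\dots w_s$, call $j<s$ a \emph{fall} if $w_jw_{j+1}=\Box\Dia$, and a \emph{rise} if $w_jw_{j+1}=\Dia\Box$. A main path \emph{stops} at the least fall or rise $j$ for which $u_j$ is marked, if there is one.

\medskip\noindent
\emph{Claim 1. Let $u\ne z$. If every main path from $u$ stops at a fall, then $wA$ is false at $u$. If every main path from $u$ stops at a rise, then $wA$ is true at $u$.}

We use induction on the length of $w$. The element $z$ satisfies all concepts beginning with $\Box$ and none beginning with $\Dia$. This settles the case in which the paths stop at $0$. Otherwise, the hypothesis holds for $w'=w_1\dots w_s$ at every successor $u'\neq z$ of $u$. There is such a successor, and by induction all of them give $w'A$ the asserted value. If $u$ is marked, then $w_0=w_1$, so $z$ neither refutes a leading $\Box$ nor satisfies a leading $\Dia$. This proves the claim.

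\medskip
For $Y\subseteq\Delta^\cI$ put
\[
\langle Y\rangle=(Y\times\{0\})\cup\{(x,t)\mid x\in\Delta^\cI,\ t\text{ odd}\}\cup\{z\}.
\]

\noindent
\emph{Claim 2. For $1\le i\le 2n$ we have $p_i^\cJ=\langle P_i^\cI\rangle$.}

The concept $p_i$ holds at $z$. Its falls are $0,2,d_i$, and its rises are $1,5,d_i+2$. Consider a main path from $(x,t)$.
\begin{itemize}
\item If $t$ is odd, then $u_0,u_2$ are unmarked. By ($*$) the path stops at one of the rises $1,5$.
\item If $t$ is even and nonzero, then $u_1$ is unmarked. By ($*$) the path stops at one of the falls $0,2$.
\item If $t=0$, then $u_0,u_1,u_2,u_5$ are unmarked and $u_{d_i+2}$ is marked. The path stops at the fall $d_i$ if $x\notin P_i^\cI$, and at the rise $d_i+2$ otherwise.
\end{itemize}
Now apply Claim 1.

\medskip\noindent
\emph{Claim 3. For $0\le i\le2n$ and $1\le j\le 2n$ we have}
\[
(\Box^Np_j)^\cJ=\langle(\Box P_j)^\cI\rangle,\qquad
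(\Dia^Np_j)^\cJ=\langle(\Dia P_j)^\cI\rangle\setminus\{z\},\qquad
(\delta_ip_j)^\cJ=\langle(P_i\sqcap\Dia P_j)^\cI\rangle.
\]

The values at $z$ are clear. The $N$-step successors of $(x,t)$ are the elements $(y,t)$ with $y$ a child of $x$, and possibly $z$. The latter requires a mark after $N-1$ steps and thus occurs only for odd $t$. Together with Claim 2, this gives the first two equations.

Since $N-d_i-1\ge1$, the concept $\delta_ip_j$ holds at $(x,t)$ if and only if, on every main path from $(x,t)$, the element $u_{d_i}$ is unmarked and $u_{d_i+1}$ satisfies $\Dia^{N-d_i-1}p_j$. For odd $t$ this is true, as $u_{d_i}$ and $u_N$ have odd position. For even $t\neq0$ it is false, as no $N$-step successor satisfies $p_j$. For $t=0$ it says that $x\in P_i^\cI$ and that some child of $x$ is in $P_j^\cI$. This proves the claim.

\medskip
The map $Y\mapsto\langle Y\rangle$ preserves and reflects inclusion. Hence the translations of the first three kinds of axioms hold in $\cJ$, and the query inclusion fails. In the leafless tree $\cI$, both $\Box P_{n+j}$ and $\Dia P_{n+j}$ have the extension $P_j^\cI$ for $1\le j\le n$. So $(\Box^Np_{n+j})^\cJ=\langle P_j^\cI\rangle$ and $(\delta_ip_{n+j})^\cJ=\langle P_i^\cI\cap P_j^\cI\rangle$, which verifies the three axioms for a conjunction.
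\end{proof}

\begin{corollary}\label{cor:strings}
The following problems are $\EXP$-hard on instances of bounded Boolean depth:
\[
\SUBS^{1,1}_{\exists\forall}(\emptyset),\quad
\SUBS^{1,0}_{\exists\forall}(\{\bot\}),\quad
\SUBS^{1,0}_{\exists\forall}(\{\top\}),\quad
\SUBS^{1,1}_{\forall}(\{\lnot\}),\quad
\SUBS^{1,0}_{\forall}(\{\lnot,\bot\}).
\]
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:machine}(4) with Lemma~\ref{lem:strings}. By the second item of the latter, the reduction stays correct when $A$ is replaced by a constant. For the last two problems write $\Dia^a$ as $\lnot\Box^a\lnot$. Each concept of $X^*$ has at most four maximal blocks of diamonds, so the Boolean depth is bounded.
\end{proof}

For monotone operators and only the universal quantifier we store the data in an atomic concept instead of in marks.

\begin{lemma}\label{lem:onename}
Let $B$ consist of idempotent functions, and let $[B]$ contain $\land$, $\lor$, or $\maj$. From a $B$-$\{\forall\}$-instance $X$ with roles among $R_1,\dots,R_k$ one can compute in logarithmic space an instance $X^\circ$ of $\SUBS^{k,1}_\forall(B)$, of Boolean depth larger by at most a constant, such that the following hold. If $X^\circ$ has a countermodel, then so has $X$. If $X$ has a serial countermodel, then $X^\circ$ has a countermodel.
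\end{lemma}
\begin{proof}
Let $P_1,\dots,P_n$ be the atomic concepts of $X$. Put $e_i=4i+3$, $N=4n+7$, and $S=\{0,3,e_1,\dots,e_n\}$. The cyclic gaps of $S$ modulo $N$ are $3,4,\dots,4$. According to the available function, let $E*E'$ stand for
\[
E\sqcap E',\qquad E\sqcup E',\qquad\text{or}\qquad\maj(E,E',Z)\ \text{ with }Z=\maj(A,\Box A,\Box^2A),
\]
written over $B$. Obtain $X^\circ$ by the substitution
\[
P_i\mapsto q_i:=(A*\Box^3A)*\Box^{e_i}A,\qquad \forall R_j\mapsto\Box^{N-1}\forall R_j.
\]
The first assertion holds as for every substitution. For the second, take the $N$-subdivision of a serial countermodel $\cI$.

In the cases $\land$ and $\maj$, let $A$ hold exactly at all $(x,0)$ and $(x,3)$, and at the $(x,e_i)$ with $x\in P_i^\cI$. By seriality, $\Box^aA$ can hold at position $t$ only if $(t+a)\bmod N\in S$. Thus $Z$ is empty, and $*$ acts as conjunction. Moreover, $A\sqcap\Box^3A$ holds exactly at position $0$. So $q_i$ has the extension $P_i^\cI\times\{0\}$.

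In the case $\lor$, let $A$ fail exactly at all $(x,0)$ and $(x,3)$, and at the $(x,e_i)$ with $x\notin P_i^\cI$. Now $\Box^aA$ can fail at position $t$ only if $(t+a)\bmod N\in S$. So $q_i$ agrees with $P_i$ at position $0$ and is true at all other positions.

In each case, all $q_i$ have one common truth value at all nonzero positions. The translated quantifiers range over nonempty sets of elements of unchanged position, and the operators are idempotent. By induction, every translated concept has that common value at all nonzero positions, and at $(x,0)$ it has the value of the original concept at $x$. Hence we have a countermodel of $X^\circ$.
\end{proof}

\section{Main Results}
All $\EXP$ upper bounds come from Theorem~\ref{thm:known}. Lower bounds carry over to larger $k$ and $m$. As the hard instances we construct have bounded Boolean depth, Lemma~\ref{lem:base} also transfers them to all bases of all larger clones. We begin without quantifiers, where $k$ is irrelevant and the new case is $\cl L_2$.

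\begin{theorem}[No quantifiers]\label{thm:none}
Let $B$ be a finite set of Boolean operators. For finite $m$, the problem $\SUBS^{k,m}_\emptyset(B)$ is in $\PT$. For $m=\omega$ it is
\begin{enumerate}
\item $\NL$-complete if $[B]\subseteq\cl N$,
\item $\PT$-complete if $\cl E_2\subseteq[B]\subseteq\cl E$ or $\cl V_2\subseteq[B]\subseteq\cl V$,
\item $\coNP$-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
For finite $m$, test the $2^m$ one-element interpretations. For $m=\omega$, Theorem~\ref{thm:known} and (P1) leave only the lower bound for $\cl L_2$. By Lemma~\ref{lem:formula}, a propositional formula $\varphi$ in negation normal form is unsatisfiable if and only if $X_\varphi$ has no countermodel. Write $X_\varphi$ with ternary exclusive-or and constants, and apply Lemma~\ref{lem:const} with fresh atomic concepts $T,F$.
\end{proof}

For the universal quantifier we first assume that an atomic concept is available.

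\begin{theorem}[Universal fragments]\label{thm:all}
Let $B$ be a finite set of Boolean operators, and let $1\le k,m\le\omega$.
\begin{enumerate}
\item If $[B]\not\subseteq\cl E$ and $[B]\not\subseteq\cl V$, then $\SUBS^{k,m}_\forall(B)$ is $\EXP$-complete.
\item If $\cl E_2\subseteq[B]\subseteq\cl E$, then it is $\PSPACE$-complete for $k=1$ and $\EXP$-complete for $k\ge2$.
\item If $\cl V_2\subseteq[B]\subseteq\cl V$, then it is $\PT$-complete.
\item If $[B]\subseteq\cl I$, then it is $\PT$-complete for $k\ge2$. For $k=1$ it is in $\NL$, and it is $\NL$-complete if also $m=\omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By (P1) it suffices to treat $\cl N_2,\cl D_2,\cl S_{00},\cl S_{10},\cl L_2$ with $k=m=1$. Corollary~\ref{cor:strings} covers $\cl N_2$.

Let $B$ be the listed base of $\cl D_2$, $\cl S_{00}$, or $\cl S_{10}$. By (P2), the instances of Lemma~\ref{lem:machine}(3) can be written over $B\cup\{\top,\bot\}$. Lemma~\ref{lem:const} with fresh atomic concepts $T,F$ removes the constants and preserves serial hardness. The three clones consist of idempotent functions and contain $\maj$, $\lor$, and $\land$, respectively. So Lemma~\ref{lem:onename} applies.

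For $\cl L_2$, take an instance $X$ of $\SUBS^{1,0}_\forall(\{\lnot,\bot\})$ from Corollary~\ref{cor:strings}, and write $\lnot E$ as $E\oplus\top\oplus\bot$. We map it to $X[T,F]$, where
\[
T=A\oplus\Box A\oplus\Box^2A,\qquad F=\Box A\oplus\Box^2A\oplus\Box^3A.
\]
Lemma~\ref{lem:const} gives one direction. Conversely, let $\cI$ be a countermodel of $X$. Add a directed cycle $K$ of three new elements, and add edges from every old element to all of $K$. Let $A$ hold at all old elements and at exactly one element of $K$. At each element of $K$, exactly one summand of $T$ and exactly one summand of $F$ is true. At an old element, $A$ is true and $\Box^jA$ is false for all $j\ge1$. So $T$ holds everywhere and $F$ holds exactly on $K$. Since $X$ has no atomic concepts, induction shows that $\widehat E$ has the extension $E^\cI\cup K$ for every subconcept $E$ of $X$. Hence we have a countermodel of $X[T,F]$.

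\medskip
2. The lower bounds follow from Lemma~\ref{lem:machine}(1,2) and Lemma~\ref{lem:onename}. For the upper bound with $k=1$ we pass to functional models, as is usual for $\mathcal{FL}_0$ \cite{bbl05}. The resulting problem is close to satisfiability in temporal Horn logic \cite{chli93}.

Let $\cI$ be a countermodel with witness $x$, and let $W_j$ be the set of $j$-step successors of $x$. Define $\cJ$ on $\{j\ge0\mid W_j\ne\emptyset\}$ with the edges $j\to j+1$, and let an atomic concept $P$ hold at $j$ if $W_j\subseteq P^\cI$. All operators are conjunctions or constants, so induction gives
\[
j\in E^\cJ\iff W_j\subseteq E^\cI
\]
for all concepts $E$. Thus $\cJ$ is a countermodel that is a finite or infinite path with witness $0$.

Let the instance have $s$ subconcepts. A \emph{type} is a truth assignment to them that respects the Boolean operators and the axioms. Guess a sequence of types, storing only two at a time. The first must satisfy $C$ but not $D$, and the value of each $\Box E$ must equal the value of $E$ in the next type. Accept on reaching a type in which all subconcepts $\Box E$ are true, or after $2^s$ steps, when some type has repeated. This decides the existence of a path countermodel in nondeterministic polynomial space, hence in $\PSPACE$.

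\medskip
3. The upper bound is in Theorem~\ref{thm:known}. We reduce from the $\PT$-complete problem whether a goal $g$ is derivable from facts and Horn rules $a\leftarrow b,c$. Use $P_a\sub P_b\sqcup P_c$ for each rule and $P_a\sub D$ for each fact $a$, and ask whether $P_g\sub D$. This follows if $g$ is derivable. Otherwise, a single element with a loop that satisfies exactly the $P_a$ with $a$ not derivable is a serial countermodel. Now apply Lemma~\ref{lem:onename}.

\medskip
4. Membership in $\PT$, and $\NL$-hardness for $m=\omega$, follow from Theorem~\ref{thm:known}. For the rest we use duality and work with $\exists$. Every concept is then a string of existential quantifiers followed by an atomic concept or a constant $P$. Over the signature of the instance, add the valid axioms
\[
P\sub\top,\qquad\bot\sub P,\qquad\exists R.\top\sub\top,\qquad\exists R.\bot\sub\bot,\qquad\bot\sub\exists R.\bot.
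\]
Write $vE\to vE'$ if $E\sub E'$ is an axiom and $v$ is a string of existential quantifiers. Then $\bot\to^*E\to^*\top$ for all $E$. We claim that the subsumption holds if and only if $C\to^*D$.

Rewriting is clearly sound. Suppose $C\not\to^*D$. Take as domain the concepts $E$ with $E\not\to^*\bot$, which include $C$. Let an atomic concept $P$ hold at $E$ if $E\to^*P$, and draw an $R$-edge from $E$ to $E'$ if $E\to^*\exists R.E'$. By induction, a concept $G$ holds at $E$ if and only if $E\to^*G$. Here one uses that $E\to^*\exists R.G$ forces $G$ to be in the domain. So this interpretation is a countermodel, and the claim follows.

For $k\ge2$, assign to the Horn variables $a$ distinct strings $v_a$ of equal positive length over $\exists R_1,\exists R_2$. Use $v_aA\sub v_bv_cA$ for a rule $a\leftarrow b,c$ and $v_aA\sub A$ for a fact $a$. A rewriting from $v_gA$ to $A$ cannot use the added axioms, because a final constant never turns back into $A$. The other steps maintain a stack of open goals. Hence $v_gA\to^*A$ if and only if $g$ is derivable.

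For $k=1$, regard $\Dia^aP$ as a state $P$ with counter value $a$. Splitting the rules into unit steps gives a one-counter system without zero tests that has polynomially many states, say $s$. Let $n$ bound the initial and the final counter value. By the usual cutting argument, a shortest run never exceeds $n+s^2$. Indeed, for each level $n,\dots,n+s^2$ consider the states at its last visit before a higher peak and at its first visit afterwards. Two levels have the same pair of states, and the ascent and the descent between them can be removed. So reachability is in $\NL$.
\end{proof}

Without atomic concepts, the classification depends on which constants are present.

\begin{theorem}[Universal fragments without atomic concepts]\label{thm:closed}
Let $B$ be a finite set of Boolean operators such that $[B]$ contains a constant, and let $1\le k\le\omega$.
\begin{enumerate}
\item If $\bot\notin[B]$, or $[B]\subseteq\cl V$, or both $k=1$ and $[B]\subseteq\cl M$, then $\SUBS^{k,0}_\forall(B)$ is in $\PT$.
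\item If $k=1$, $\bot\in[B]\subseteq\cl R_0$, and $[B]\not\subseteq\cl M$, then it is $\PSPACE$-complete.
\item In all other cases it is $\EXP$-complete.
\end{enumerate}
\end{theorem}
\begin{proof}
1. If $\bot\notin[B]$, then $\top\in[B]$ and every operator maps $(\top,\dots,\top)$ to $\top$. So all concepts are equivalent to $\top$. The case $[B]\subseteq\cl V$ is in Theorem~\ref{thm:known}.

Let $k=1$ and $[B]\subseteq\cl M$, and let $d$ be the quantifier depth of the instance. The concepts $\bot,\Box\bot,\dots,\Box^d\bot,\top$ form a chain, so by induction every subconcept is equivalent to one of them. Its value at an element of height $h$ therefore depends only on $\min(h,d)$. If a countermodel has a witness of infinite height, then a single loop is a countermodel. If it has a witness of finite height $h$, then all smaller heights occur as well, and the path with $\min(h,d)$ edges is a countermodel. It suffices to test these $d+2$ interpretations.

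\medskip
2. Since $[B]\subseteq\cl R_0$, induction shows that a concept of quantifier depth at most $d$ is false at every element of height at least $d$. Let $d$ be the quantifier depth of $C$, and let $G$ be the conjunction of all $\lnot E\sqcup E'$ with $E\sub E'$ in $\cT$. Everything reachable from an element of $C$ is reached in fewer than $d$ steps. So there is a countermodel if and only if
\[
C\sqcap\lnot D\sqcap G\sqcap\Box G\sqcap\dots\sqcap\Box^dG
\]
is satisfiable without a TBox. This gives membership in $\PSPACE$.

For hardness we first show $\cl L\subseteq[B\cup\{\top\}]$. Choose $f\in B$ and tuples $a\le b$ with $f(a)=\top$ and $f(b)=\bot$. Substitute $\bot$ where both tuples are false, $x$ where both are true, and $y$ elsewhere. The resulting function is in $\cl R_0$, so it is $x\oplus y$ or $x\land\lnot y$. Together with $\top$, either one generates all of $\cl L$.

We reduce from unsatisfiability in serial models. Given a formula in negation normal form of modal depth $d$, conjoin $\Box^j\Dia v$ for all $j<d$, with a fresh variable $v$, and call the result $\varphi$. Then $\varphi$ is satisfiable if and only if the given formula has a serial model. In that case $\varphi$ holds at the root of a tree all of whose maximal branches have length $d$.

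Let $P_1,\dots,P_n$ be the atomic concepts of $X_\varphi$, and let $\ell_i\le d$ be the value $\ell(\psi)$ belonging to $P_i$. Put $N=n+3$ and $h_i=(d-\ell_i)N+N-2-i\ge1$. Obtain $X'$ from $X_\varphi$ by the substitution
\[
P_i\mapsto r_i:=\Box^{i+1}\big(\Box^{h_i+1}\bot\oplus\Box^{h_i}\bot\big)\oplus\Box^{i+1}\bot,\qquad
\Box\mapsto\Box^N,\qquad\Dia\mapsto\Dia^N.
\]
The concept $r_i$ says that there are $(i+1)$-step successors and that all of them have height $h_i$. If $X'$ has a countermodel, then so has $X_\varphi$, and $\varphi$ is satisfiable.

Conversely, take the countermodel $\cI$ that Lemma~\ref{lem:formula} provides on the above tree. In its $N$-subdivision, mark the elements $(x,i)$ with $1\le i\le n$ and $x\notin P_i^\cI$. If $x$ has depth $\ell$, then $(x,t)$ has height $(d-\ell)N+N-1-t$. So the elements of height $h_i$ are the $(x,i+1)$ with $x$ of depth $\ell_i$. Such an element is reached in $i+1$ steps only from $(x,0)$. The only other possible $(i+1)$-step successor of $(x,0)$ is $z$, which has height $0$ and occurs exactly if $x\notin P_i^\cI$. As $P_i^\cI$ contains only elements of depth $\ell_i$, the extension of $r_i$ is $P_i^\cI\times\{0\}$.

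Position $N-1$ is unmarked, so the $N$-step successors of $(x,0)$ are exactly the $(y,0)$ with $y$ a child of $x$. Hence the axioms of $X'$ hold at position $0$, and the witness is preserved. At all other elements their left sides are false. We have found a countermodel of $X'$ in which all heights are below $(d+1)N$. Finally, write $\Dia^N$ as $\lnot\Box^N\lnot$, express $X'$ over $B\cup\{\top,\bot\}$, and apply Lemma~\ref{lem:const} with $T=\Box^{(d+1)N}\bot$ and $F=\bot$.

\medskip
3. Here $\bot\in[B]$ and $[B]\not\subseteq\cl V$. If $k=1$, then $[B]$ is contained in neither $\cl R_0$ nor $\cl M$. So it contains $\top$ and, by (P2), negation. Corollary~\ref{cor:strings} applies.

Let $k\ge2$ and $[B]\not\subseteq\cl M$. By (P2), the hard instances of $\SUBS^{1,0}_\forall(\{\lnot,\bot\})$ can be written over $B\cup\{\top,\bot\}$. Apply Lemma~\ref{lem:const} with $T=\forall R_2.\bot$ and $F=\bot$. For its second statement, interpret $R_2$ as the empty relation.

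Finally, let $k\ge2$ and $[B]\subseteq\cl M$. A monotone function outside $\cl V$ has a minimal satisfying assignment with at least two true arguments. Setting its other arguments to $\bot$ shows $\land\in[B]$. Take $X$ from Lemma~\ref{lem:machine}(1), form $X^\circ$ with conjunction as in Lemma~\ref{lem:onename}, and substitute $\forall R_2.\bot$ for $A$. A countermodel of the result yields one of $X$.

Conversely, take the countermodel constructed in the proof of Lemma~\ref{lem:onename}, and delete the $R_2$-edges leaving elements of $A$. Then $\forall R_2.\bot$ has the former extension of $A$. No $R_1$-edge and no edge leaving position $N-1$ is deleted. Thus every $q_i$ keeps its extension, and every translated concept keeps its values at position $0$. At the other positions, the left side of every axiom is false because it has a conjunct $q_i$. So this is a countermodel.
\end{proof}

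\begin{theorem}[Existential fragments]\label{thm:ex}
Theorems~\ref{thm:all} and~\ref{thm:closed} hold for $\exists$ in place of $\forall$ after exchanging $\cl E$ with $\cl V$, $\cl E_2$ with $\cl V_2$, $\cl R_0$ with $\cl R_1$, and $\bot$ with $\top$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:base}(2). The clones $\cl I$ and $\cl M$ are their own duals.
\end{proof}

With both quantifiers, neither the operators nor the signature affect the complexity.

\begin{theorem}[Both quantifiers]\label{thm:both}
Let $B$ be a finite set of Boolean operators, $1\le k\le\omega$, and $0\le m\le\omega$, where $[B]$ contains a constant if $m=0$.
\begin{enumerate}
\item $\SUBS^{k,m}_{\exists\forall}(B)$ is $\EXP$-complete.
\item For every $n\ge1$, this problem has an instance of size polynomial in $n$ that has a countermodel, but none with fewer than $2^n$ elements.
\end{enumerate}
\end{theorem}
\begin{proof}
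1. This follows from Corollary~\ref{cor:strings}.

2. We describe a binary counter. For $1\le i\le n$, $1\le j<i$, and $b\in\{0,1\}$, take the axioms
\begin{gather*}
C\sub P_{i,0},\qquad P_{1,b}\sub\Dia U,\qquad P_{i,0}\sqcap P_{i,1}\sub D,\qquad\Dia D\sub D,\\
P_{1,1}\sqcap\dots\sqcap P_{i-1,1}\sqcap P_{i,b}\sub\Box P_{i,1-b},\qquad P_{j,0}\sqcap P_{i,b}\sub\Box P_{i,b}.
\end{gather*}
Naming the conjunctions gives a normal instance $X$ with query concepts $C,D$. The cycle through all $2^n$ counter values, with $D$ empty, is a serial countermodel. In any countermodel, a witness starts a path $x_0x_1\dots$ on which $x_a$ satisfies the concepts for the bits of $a\bmod2^n$. No $x_a$ satisfies $D$, so the first $2^n$ elements are distinct. By Lemma~\ref{lem:strings}, the instance $X^*$ has the required properties. For $m=0$, replace $A$ by a constant.
\end{proof}

\section{Conclusion and Discussion}
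Theorems~\ref{thm:none}--\ref{thm:both} show that every problem $\SUBS^{k,m}_\cQ(B)$ is in $\PT$ or is complete for $\coNP$, $\PSPACE$, or $\EXP$. For $k=m=\omega$ they close the gaps in \cite{mei12}: the quantifier-free fragment for $\cl L_2$ is $\coNP$-complete, and all other open cases are $\EXP$-complete. The latter are hard already with one role and one atomic concept. Theorem~\ref{thm:both} also shows, without complexity assumptions, that countermodels of polynomial size do not suffice for $\cl I_2$ with both quantifiers.

\begin{table}[ht]
\centering
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{$m=0$ and $\bot\in[B]$}&\multicolumn{2}{c}{$m\ge1$}\\
first applicable row&$k=1$&$k\ge2$&$k=1$&$k\ge2$\\\hline
$[B]\subseteq\cl V$&in $\PT$&in $\PT$&in $\PT$&$\PT$\\
$[B]\subseteq\cl E$&in $\PT$&$\EXP$&$\PSPACE$&$\EXP$\\
$[B]\subseteq\cl M$&in $\PT$&$\EXP$&$\EXP$&$\EXP$\\
$[B]\subseteq\cl R_0$&$\PSPACE$&$\EXP$&$\EXP$&$\EXP$\\
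otherwise&$\EXP$&$\EXP$&$\EXP$&$\EXP$
\end{tabular}
\caption{The complexity of $\SUBS^{k,m}_\forall(B)$. Entries without ``in'' denote completeness. For $m=0$ and $\bot\notin[B]$ the problem is trivial.}\label{tab:results}
\end{table}

Table~\ref{tab:results} summarizes the universal fragments. Every fragment that the classification lists as $\EXP$-complete over unbounded signatures is so with two roles and one atomic concept. The second role can be dispensed with except for conjunction with $\forall$ and disjunction with $\exists$, where one role gives $\PSPACE$-completeness.

We have not determined the exact complexity inside $\PT$ of all fragments with finitely many atomic concepts. The most interesting of them has one quantifier, one role, and no Boolean operators, where we know membership in $\NL$ but no matching lower bound. Our reductions also use unboundedly many axioms with compound left sides. It would be natural to bound the number of axioms too, or to admit only concept definitions.

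\end{document}
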